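\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\T}{\mathcal{T}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Kh}{\widehat{K}}
\newcommand{\Vr}{\widehat{V}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title[Uniform preconditioners in $H(\dv)$ on curved meshes]{Parameter-uniform subspace preconditioners for interior penalty discretizations in $H(\dv)$ on curved meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study two-level vertex patch preconditioners for interior penalty discretizations with Piola-mapped Raviart--Thomas elements of degree $p$. The meshes consist of shape-regular curved quadrilaterals or hexahedra, whose element maps need only be $C^2$. For every discretization that is stable in its natural energy norm, we construct a coarse space with $O(p^{d-2})$ functions per element that gives a uniformly bounded condition number. The bound is independent of the mesh size, the degree, the face penalties, and the elementwise constant diffusion, reaction and grad-div coefficients. In three dimensions this size is optimal in the worst case. For each $p\ge 11$ there are arbitrarily small perturbations of a Cartesian grid on which every coarse space with at most $p/18$ functions per element gives a condition number that grows at least linearly in the penalty parameter $\eta$. For standard penalties and no reaction term, $O(1)$ functions per element give the bound $O(\eta)$. For the vector Laplacian we also analyze the conforming multilinear coarse space, whenever the local Raviart--Thomas spaces contain it. The condition number is then $O(1)$ in two dimensions and $O(\eta)$ in three, for any degree of the geometry. A uniform block preconditioner for the divergence-free Stokes discretization follows.
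\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the preconditioning of high-order interior penalty discontinuous Galerkin (DG) methods in $H(\dv)$ on curved meshes. Applied to incompressible flow, these methods produce pointwise divergence-free velocities \cite{CKS}. High-order accuracy on realistic domains requires curved elements, and the Piola transformation preserves the divergence-free property on them. It also complicates the linear system. The fields on the two sides of a face are polynomials multiplied by two different matrix functions, so the set of fields with small jumps depends delicately on the geometry.

Vertex patch methods are well understood when the Piola transformation is absent or constant. Their independence of the degree $p$ was proved by Pavarino \cite{Pav} for tensor-product elements, and in \cite{SMPZ} for simplices. Uniform Schwarz methods for scalar DG spaces are analyzed in \cite{ASVZ}, and Li and Zheng \cite{LZ} recently treated variable degrees, mapped meshes and a class of discontinuous coefficients. Robustness with respect to a divergence penalty has been obtained for conforming triangles of high order \cite{AP}, and for multigrid applied to $H(\dv)$-conforming DG methods of fixed degree \cite{KM}.

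Our starting point is the work of Pazner \cite{Paz} on the Raviart--Thomas interior penalty vector Laplacian in two dimensions. For vertex patches with a bilinear coarse space, he proved a condition number bound independent of $h$, $p$ and the penalty parameter $\eta$ on parallelograms, and the bound $O(\eta p^2)$ on straight-sided quadrilaterals. The loss occurs because multiplication by a partition of unity raises the degree, and the interpolation that lowers it again creates new jumps. Curved elements, three dimensions and a divergence penalty lie outside that analysis.

We determine how large a coarse space is needed on curved meshes in dimension $d\in\{2,3\}$. All results assume shape-regular $C^2$ element maps, a bilinear form equivalent to its natural energy, and exact or spectrally equivalent subspace solvers.

First, a coarse space with $O(p^{d-2})$ functions per element always suffices (Theorem~\ref{thm:general}). The condition number is then independent of $h$, $p$, the face penalties, and elementwise constant diffusion, reaction and grad-div coefficients with arbitrary jumps. The face penalties may have arbitrary weights and may be evaluated by any quadrature rule with positive weights. For standard penalties and no reaction term, $O(1)$ functions per element give the bound $O(\eta)$.

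Second, we consider the vector Laplacian with the multilinear coarse space, assuming that the local Raviart--Thomas spaces contain the mapped multilinear fields (Theorem~\ref{thm:multilinear}). In two dimensions the condition number is independent of $h$, $p$, $\eta$ and the degree of the geometry. In three dimensions it is $O(\eta)$.

Third, the difference between the two dimensions is real (Theorem~\ref{thm:lower}). For every $p\ge11$ we exhibit nearly Cartesian hexahedral meshes, of geometric degree about $p/3$, on which independence of $\eta$ requires more than $p/18$ coarse functions per element. The order $p$ in the first result therefore cannot be improved.

The passage from a discrete partition of unity to a coarse space follows the pattern of spectral coarse spaces \cite{GenEO}, with constrained minimization \cite{Doh} in place of eigenproblems. What is new is the a priori bound on the dimension. It comes from a partition of unity on the reference element that is stable for the divergence and acts on all traces as exact multiplication, on a subspace of codimension $O(p^{d-2})$. For the multilinear coarse space we use degree-preserving partitions of unity, an idea found in \cite{FW,LZ}. Ours are designed so that their commutators with the Piola matrix can be controlled.

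Section~\ref{sec:disc} describes the discretization and states three lemmas about polynomials. The preconditioners, the lower bound and the application to the Stokes system are in Section~\ref{sec:prec}. The polynomial lemmas are proved in Section~\ref{sec:tech}, and Section~\ref{sec:concl} concludes.

\section{Model Problem and Discretization}\label{sec:disc}

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain. The model problem for the vector field $u$ is
\[
 -\nabla\cdot(b\nabla u)+\sigma u-\nabla(\gamma\dv u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .
\]
Let $I=[-1,1]$ and $\Kh=I^d$. Let $\T$ be a conforming mesh of $\Omega$ with elements $K=T_K(\Kh)$, where each $T_K$ is an orientation-preserving $C^2$ diffeomorphism. Neighboring maps parametrize their common face in the same way, up to a symmetry of the reference face. The diameters of an element $K$ and of a face $F$ are $h_K$ and $h_F$. We assume that the Jacobian matrices satisfy
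\begin{equation}\label{eq:mesh}
 |J_K|\le C_*h_K,\qquad |J_K^{-1}|\le C_*h_K^{-1},\qquad |\nabla J_K|\le\vartheta h_K,\qquad \vartheta\le C_* .
\end{equation}

Let $\Q_n$ be the space of polynomials of degree at most $n$ in each variable. The reference Raviart--Thomas space $\Vr$ consists of the fields whose $j$th component has degree at most $p$ in $x_j$ and at most $p-1$ in the other variables. The Piola pullback of a field $v$ on $K$ is
\[
 \hat v=M_K\,(v\circ T_K),\qquad M_K=\det(J_K)J_K^{-1}.
\]
Set $V(K)=\{v:\hat v\in\Vr\}$, and let $V_h$ be the space of fields in $H(\dv,\Omega)$ that belong to $V(K)$ on every element. The condition $v\cdot n=0$ on $\partial\Omega$ may be included in $V_h$ or omitted. Normal continuity across a face is equivalent to the two outward normal traces of the pullbacks summing to zero.

On a face with traces $v^\pm$, the jump is $[v]=v^+-v^-$, with $v^-=0$ on $\partial\Omega$. Let $\{\partial_nv\}$ be the average derivative in the direction of the outward normal of the $+$ side, taken one-sided on $\partial\Omega$. For the vector Laplacian, the interior penalty form is
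\begin{equation}\label{eq:ip}
 a(u,v)=(\nabla_hu,\nabla_hv)+\sum_F\int_F\Big(\alpha_F[u]\cdot[v]-\{\partial_nu\}\cdot[v]-[u]\cdot\{\partial_nv\}\Big),\qquad \alpha_F=\frac{\eta p^2}{h_F}.
\end{equation}

\begin{rem}[Notation]
We write $x\lesssim y$ if $x\le Cy$ with $C$ depending only on $C_*$ and on the constants $c_1,c_2$ in \eqref{eq:stable} below. We write $x\approx y$ if $x\lesssim y\lesssim x$. Norms without a domain are taken over $I$ or $\Kh$ unless the function is defined on $\Omega$. On physical elements we use the scaled norm $\|v\|_{1,K}^2=\|\nabla v\|_{0,K}^2+h_K^{-2}\|v\|_{0,K}^2$.
\end{rem}

By \eqref{eq:mesh}, $h_F\approx h_K$ for $F\subset K$, and
\begin{equation}\label{eq:scale}
\begin{aligned}
 \|v\|_{0,K}^2&\approx h_K^{2-d}\|\hat v\|_0^2, & \|v\|_{0,F}^2&\approx h_K^{1-d}\|\hat v\|_{0,\widehat F}^2,\\
 \|v\|_{1,K}^2&\approx h_K^{-d}\|\hat v\|_1^2, & \|\dv v\|_{0,K}^2&\approx h_K^{-d}\|\dv\hat v\|_0^2 .
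\end{aligned}
\end{equation}
If $v$ has zero mean on $K$, the Poincar\'e inequality gives $\|v\|_{1,K}\lesssim\|\nabla v\|_{0,K}$. We also use the standard inverse inequalities \cite{Schwab}
\begin{equation}\label{eq:inverse}
 \|u\|_1\lesssim p^2\|u\|_0,\qquad \|u\|_{0,\partial\Kh}\lesssim p\|u\|_0\qquad(u\in\Q_p).
\end{equation}

\subsection{Energy norms}

The analysis applies to all energies of the form $\E=\sum_K\E_K+\sum_F\E_F$, where
\begin{align*}
 \E_K(v)&=b_K\|\nabla v\|_{0,K}^2+\sigma_K\|v\|_{0,K}^2+\gamma_K\|\dv v\|_{0,K}^2,\\
 \E_F(v)&=\int_F|G_F^+v^++G_F^-v^-|^2\,d\mu_F .
\end{align*}
Here $b_K>0$ and $\sigma_K,\gamma_K\ge0$ are numbers, $G_F^\pm$ are bounded Borel matrix functions, and $\mu_F$ is a finite nonnegative Borel measure. Throughout, $a$ is a symmetric positive-definite form on $V_h$ that is \emph{stable}, meaning that for some $c_1,c_2>0$,
\begin{equation}\label{eq:stable}
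 c_1\E(v)\le a(v,v)\le c_2\E(v)\qquad(v\in V_h).
\end{equation}

The energy associated with \eqref{eq:ip} is
\begin{equation}\label{eq:dgnorm}
 \E(v)=\|\nabla_hv\|_0^2+\sum_F\alpha_F\|[v]\|_{0,F}^2 .
\end{equation}
Let $C_K$ be the best constant in $\|\nabla v\|_{0,\partial K}^2\le C_K\|\nabla v\|_{0,K}^2$ on $V(K)$. By Young's inequality, \eqref{eq:stable} holds with $c_1=1/2$ and $c_2=3/2$ if $\alpha_F\ge4C_K$ for all $F\subset K$. Suppose that $V(K)$ contains the constants. Subtracting the mean of $v$ and using $|\nabla v|\circ T_K\lesssim h_K^{-d}(|\nabla\hat v|+|\hat v|)$, \eqref{eq:scale} and \eqref{eq:inverse}, we find $C_K\lesssim p^2/h_K$. In that case \eqref{eq:ip} is stable for all $\eta\ge\eta_0$, where $\eta_0\ge1$ depends only on $C_*$.

\subsection{Polynomial operators on the reference element}

The three lemmas of this subsection do not involve the mesh. Their proofs are given in Section~\ref{sec:tech}. The first lowers the degree by one in a way that commutes with differentiation.

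\begin{lem}\label{lem:reduce}
Let $p\ge4$. There are projections $\pi^0:\Q_p(I)\to\Q_{p-1}(I)$ and $\pi^1:\Q_{p+1}(I)\to\Q_p(I)$ that preserve endpoint values, commute with the reflection $x\mapsto-x$, and satisfy $(\pi^1u)'=\pi^0u'$. They are bounded in $L^2$ and $H^1$ uniformly in $p$.
\end{lem}

The second inverts the divergence. Let $\Sigma$ be the union of the $(d-2)$-dimensional faces of $\Kh$, that is, its vertices if $d=2$ and its edges if $d=3$. Let $\bar f$ be the mean of $f$.

\begin{lem}\label{lem:div}
Let $p\ge4$. There is a linear map $\R:\Q_{p-1}\to\Vr$ such that $\R f$ has zero normal trace,
\[
 \dv\R f=f-\bar f,\qquad \|\R f\|_1+p\|\R f\|_{0,\partial\Kh}\lesssim\|f\|_0 .
\]
If $\bar f=0$ and $f=0$ on $\Sigma$, then all components of $\R f$ vanish on $\partial\Kh$.
\end{lem}

For the third, call a linear operator $C$ on $L^2(I)$ a \emph{degree correction} if
\begin{itemize}
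\item[(i)] $\|Cu\|_0\lesssim\|u\|_0$, and for $u\in H^1(I)$ also $\|Cu\|_1\lesssim\|u\|_1$ and $Cu(\pm1)=0$;
\item[(ii)] $xu+Cu\in\Q_n$ whenever $u\in\Q_n$ and $n\in\{p-1,p\}$;
\item[(iii)] $C$ maps even functions to odd functions and odd functions to even functions.
\end{itemize}

\begin{lem}\label{lem:corr}
Let $p\ge2$. There are degree corrections $C_p$ and $C_\circ$ with the following properties.
\begin{itemize}
\item[(a)] For Lipschitz $m$ and $u\in L^2(I)$, $\|mC_pu-C_p(mu)\|_0\lesssim p^{-1}\|m'\|_\infty\|u\|_0$.
\item[(b)] For a polynomial $m$ of any degree and smooth $u$, the function $mC_\circ u-C_\circ(mu)$ is a polynomial of degree at most $\deg m+1$. Its $H^1$ norm is $\lesssim\|m'\|_\infty\|u\|_0$.
\end{itemize}
\end{lem}

We will also use the boundary layer polynomials
\[
 k_n(x)=\frac{1+x}{2}\cdot\frac{1-\cos(n\arccos x)}{n^2(1-x)}\in\Q_n,\qquad n\ge1 .
\]
Since $0\le k_n\le\min\{1,\,2n^{-2}(1-x)^{-1}\}$, they satisfy
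\begin{equation}\label{eq:layer}
 k_n(1)=1,\qquad k_n(-1)=0,\qquad \|k_n\|_0\lesssim n^{-1},\qquad\|(1-x)k_n^2\|_0\lesssim n^{-3}.
\end{equation}

\section{Preconditioning}\label{sec:prec}

\subsection{Subspace correction preconditioners}

Number the mesh vertices $i=1,2,\dots$. Let $\Omega_i$ be the union of the elements containing vertex $i$, and let $V_i$ consist of the fields in $V_h$ that vanish outside $\Omega_i$. Given a coarse space $V_0\subset V_h$, the additive preconditioner is $B=\sum_{i\ge0}A_i^{-1}Q_i$. Here $A$ and $A_i$ are the operators of $a$ on $V_h$ and $V_i$, and $Q_i$ is the $L^2$ projection onto $V_i$. As usual, $A_i^{-1}$ may be replaced by a spectrally equivalent operator.

Each term of $\E$ involves at most $2^{d+1}$ patch spaces, so
\begin{equation}\label{eq:overlap}
 \E\Big(\sum_{i\ge1}v_i\Big)\le2^{d+1}\sum_{i\ge1}\E(v_i)\qquad(v_i\in V_i).
\end{equation}
Since $BA$ is a sum of $a$-orthogonal projections, this gives $1\le\lambda_{\max}(BA)\lesssim1$. The additive Schwarz identity \cite[Lemma~2.4]{XZ} states that $(B^{-1}v,v)$ is the minimum of $\sum_ia(v_i,v_i)$ over all decompositions $v=\sum_iv_i$ with $v_i\in V_i$. Hence
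\begin{equation}\label{eq:kappa}
 \kappa(BA)\approx\sup_{v\ne0}\ \inf_{\sum v_i=v}\ \frac{\sum_{i\ge0}\E(v_i)}{\E(v)} .
\end{equation}

Index the vertices of $\Kh$ by $s\in\{\pm1\}^d$. A family of linear operators $\widehat\Xi_s$ on $\Vr$ is a \emph{splitting} if it has the following three properties.
\begin{itemize}
\item The operators sum to the identity.
\item The normal trace of $\widehat\Xi_sv$ vanishes on faces not containing $s$.
\item On the face $x_j=s_j$, it is obtained by applying $\bigotimes_{k\ne j}t_{s_k}$ to the normal trace of $v$. Here $t_\pm$ are fixed one-dimensional operators that are interchanged by reflection.
\end{itemize}
For $v\in V_h|_{\Omega_i}$, define $\Xi_iv$ on each $K\subset\Omega_i$ by applying $\widehat\Xi_s$ to $\hat v$, where $T_K(s)$ is vertex $i$, and extend by zero. The face operators are compatible with the symmetries of the reference face, so normal continuity is preserved. Thus
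\[
 \Xi_iv\in V_i,\qquad\text{and}\qquad \sum_{i\ge1}\Xi_i(v|_{\Omega_i})=v\quad(v\in V_h).
\]

The next lemma turns a splitting that is stable on a subspace into a coarse space. Define the patch energy $\E_i=\sum_{K\ni i}\E_K+\sum_{F\ni i}\E_F$ on $V_h|_{\Omega_i}$. Given a subspace $\widehat Y\subset\Vr$, set
\[
 Y_i=\Big\{v\in V_h|_{\Omega_i}:\ \widehat{v|_K}\in\widehat Y\ \text{ and }\ \int_Kv=0\ \text{ for all }K\subset\Omega_i\Big\}.
\]
The form $\E_i$ is positive definite on $Y_i$. If $Z_i$ denotes the $\E_i$-orthogonal complement of $Y_i$, it follows that $V_h|_{\Omega_i}=Y_i\oplus Z_i$.

\begin{lem}\label{lem:coarse}
Suppose that $\widehat Y$ has codimension $m$, and that for some $\Lambda\ge1$ a splitting satisfies $\E(\Xi_iy)\le\Lambda\E_i(y)$ for all $i$ and all $y\in Y_i$. Then the coarse space $V_0=\sum_i\Xi_iZ_i$ satisfies
\[
 \dim V_0\le2^d(m+d)\,\#\T,\qquad\kappa(BA)\lesssim\Lambda .
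\]
\end{lem}

\begin{proof}
Each element of $\Omega_i$ contributes at most $m+d$ to $\dim Z_i$, and each element lies in $2^d$ patches. This proves the dimension bound.

Given $v\in V_h$, write $v|_{\Omega_i}=y_i+z_i$ with $y_i\in Y_i$ and $z_i\in Z_i$. Set $v_i=\Xi_iy_i$ and $v_0=v-\sum_{i\ge1}v_i=\sum_i\Xi_iz_i\in V_0$. By orthogonality,
\[
 \sum_{i\ge1}\E(v_i)\le\Lambda\sum_i\E_i(y_i)\le\Lambda\sum_i\E_i(v)\le2^d\Lambda\,\E(v).
\]
The triangle inequality and \eqref{eq:overlap} give $\E(v_0)\lesssim\Lambda\E(v)$. Now apply \eqref{eq:kappa}.
\end{proof}

Every degree correction $C$ produces a splitting. Define
\begin{equation}\label{eq:tpm}
 t_\pm u=\tfrac12\big(u\pm(xu+Cu)\big),\qquad\widehat\Theta_s=t_{s_1}\otimes\cdots\otimes t_{s_d},
\end{equation}
where $\widehat\Theta_s$ acts on each component. The corresponding patch operators are denoted by $\Theta_i$.

\begin{lem}\label{lem:theta}
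The operators $\widehat\Theta_s$ form a splitting, and $\|\widehat\Theta_sv\|_1\lesssim\|v\|_1$. The full trace of $\widehat\Theta_sv$ vanishes on faces not containing $s$. On the face $x_j=s_j$ it equals $\bigotimes_{k\ne j}t_{s_k}$ applied to the trace of $v$. If $C=C_p$, then on every face $F\ni i$,
\begin{equation}\label{eq:thetajump}
 \|[\Theta_iv]\|_{0,F}^2\lesssim\|[v]\|_{0,F}^2+\frac{\vartheta^2}{p^2}\sum_{K\supset F}h_K\|v\|_{1,K}^2 .
\end{equation}
\end{lem}

\begin{proof}
By (i)--(iii), the operators $t_\pm$ sum to the identity, preserve $\Q_{p-1}$ and $\Q_p$, are bounded in $L^2$ and $H^1$, and are interchanged by reflection. Moreover $t_\pm u(\pm1)=u(\pm1)$ and $t_\pm u(\mp1)=0$. This proves everything except \eqref{eq:thetajump}.

Parametrize $F$ by the reference face, and let $t$ be the product of the tangential operators. It is the same from both sides of $F$. The trace of $\Theta_iv$ from $K$ is
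\[
 M_K^{-1}t\hat v=t(v\circ T_K)+(M_K^{-1}t-tM_K^{-1})\hat v .
\]
The first terms from the two sides differ by $t[v]$. The matrix $M_K^{-1}$ has Lipschitz constant $\lesssim\vartheta h_K^{1-d}$. Applying Lemma~\ref{lem:corr}(a) in one tangential variable at a time bounds the $L^2(\widehat F)$ norm of the second term by a multiple of $\vartheta p^{-1}h_K^{1-d}\|\hat v\|_{0,\widehat F}$. The trace theorem and \eqref{eq:scale} complete the proof.
\end{proof}

\subsection{General curved meshes}

The Piola transformation commutes with multiplication by a scalar function. A splitting that acts on traces by exact multiplication therefore respects every face penalty, whatever the geometry. Let $\lambda_s=\prod_j(1+s_jx_j)/2$.

\begin{lem}\label{lem:exact}
Let $p\ge4$. There are a splitting $\widehat\Xi_s$ and a subspace $\widehat Y\subset\Vr$ of codimension $\lesssim p^{d-2}$ such that, for all $v\in\widehat Y$ and all $s$,
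\begin{gather*}
 \widehat\Xi_sv=\lambda_sv\quad\text{on }\partial\Kh,\\
 \|\widehat\Xi_sv\|_0\lesssim\|v\|_0,\qquad\|\widehat\Xi_sv\|_1\lesssim\|v\|_1,\qquad\|\dv\widehat\Xi_sv\|_0\lesssim\|\dv v\|_0 .
\end{gather*}
\end{lem}

\begin{proof}
Let $\Pi$ act on the $j$th component of a field by $\pi^1$ in $x_j$ and by $\pi^0$ in the other variables. Let $\Pi^0=(\pi^0)^{\otimes d}$. By Lemma~\ref{lem:reduce}, $\Pi$ projects the Raviart--Thomas space of degree $p+1$ onto $\Vr$, is bounded in $L^2$ and $H^1$, and satisfies $\dv\Pi=\Pi^0\dv$. For $v\in\Vr$, both $\nabla\lambda_s\cdot v$ and $\lambda_s\dv v$ belong to $\Q_p$. Define
\[
 f_s=\Pi^0(\nabla\lambda_s\cdot v),\qquad\widehat\Xi_sv=\Pi(\lambda_sv)-\R f_s .
\]
These operators sum to the identity because $\sum_s\lambda_s=1$. Since $\R f_s$ has zero normal trace, they form a splitting with $t_\pm u=\pi^0((1\pm x)u/2)$. The $L^2$ and $H^1$ bounds follow from $\|\R f_s\|_1\lesssim\|f_s\|_0\lesssim\|v\|_0$.

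Define $\widehat Y$ by two sets of linear conditions.
\begin{enumerate}
\item On each face, for each component of the trace of $v$ and each tangential variable, the coefficient of the highest power allowed in $\Vr$ vanishes.
\item For each $s$, the polynomial $f_s$ has zero mean and vanishes on $\Sigma$.
\end{enumerate}
Together they require a bounded number of polynomials of degree at most $p$ in $d-2$ variables to vanish. Hence the codimension is $\lesssim p^{d-2}$.

Let $v\in\widehat Y$. On a face, the factor of $\Pi$ in the normal variable preserves the trace. By (1), the tangential factors leave the trace of $\lambda_sv$ unchanged. Thus $\Pi(\lambda_sv)=\lambda_sv$ on $\partial\Kh$. By (2) and Lemma~\ref{lem:div}, $\R f_s=0$ on $\partial\Kh$ and
\[
 \dv\widehat\Xi_sv=\Pi^0\dv(\lambda_sv)-f_s=\Pi^0(\lambda_s\dv v).
\]
The last bound follows from the $L^2$ stability of $\Pi^0$.
\end{proof}

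\begin{thm}\label{thm:general}
Assume \eqref{eq:mesh} and \eqref{eq:stable}, and let $p\ge1$.
\begin{itemize}
\item[(a)] There is a coarse space, spanned by fields supported in vertex patches, such that
\[
 \dim V_0\lesssim p^{d-2}\,\#\T,\qquad\kappa(BA)\lesssim1 .
\]
\item[(b)] Suppose that $\sigma_K=0$ for all $K$, and that $\E_F(v)=\alpha_F\|[v]\|_{0,F}^2$ with $\alpha_F\le\eta p^2h_F^{-1}\min_{K\supset F}b_K$ for all $F$. Then there is such a coarse space with
\[
 \dim V_0\lesssim\#\T,\qquad\kappa(BA)\lesssim1+\eta .
\]
\end{itemize}
The constants depend only on $C_*$, $c_1$ and $c_2$.
\end{thm}

\begin{proof}
For $p\le3$ take $V_0=V_h$. Let $p\ge4$.

(a) Use the splitting and the subspace of Lemma~\ref{lem:exact}, and let $y\in Y_i$. The three norm bounds, \eqref{eq:scale} and the Poincar\'e inequality give $\E_K(\Xi_iy)\lesssim\E_K(y)$ for $K\subset\Omega_i$. Let $\lambda_i$ be the continuous mapped multilinear hat function of vertex $i$. On a face containing $i$ we have $(\Xi_iy)^\pm=\lambda_iy^\pm$ pointwise, so
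\[
 \E_F(\Xi_iy)=\int_F\lambda_i^2\,|G_F^+y^++G_F^-y^-|^2\,d\mu_F\le\E_F(y).
\]
On all other faces the traces of $\Xi_iy$ vanish. Lemma~\ref{lem:coarse} applies with $\Lambda\lesssim1$.

(b) Take $C=C_p$ in \eqref{eq:tpm}, and for $v\in\Vr$ set
\[
 f_s=\dv\widehat\Theta_sv-2^{-d}\dv v,\qquad\widehat\Xi_sv=\widehat\Theta_sv-\R f_s .
\]
Since $\sum_sf_s=0$, this is a splitting. Let $\widehat Y$ be defined by the $2^d$ conditions $\bar f_s=0$. For $v\in\widehat Y$, Lemmas~\ref{lem:div} and~\ref{lem:theta} give
\[
 \dv\widehat\Xi_sv=2^{-d}\dv v,\qquad\|\widehat\Xi_sv\|_1+p\|\R f_s\|_{0,\partial\Kh}\lesssim\|v\|_1 .
\]
For $y\in Y_i$ we again obtain $\E_K(\Xi_iy)\lesssim\E_K(y)$. By \eqref{eq:thetajump}, \eqref{eq:scale} and the bound on $\alpha_F$,
\[
 \sum_F\E_F(\Xi_iy)\lesssim\sum_{F\ni i}\E_F(y)+\eta\sum_{K\ni i}b_K\|y\|_{1,K}^2\lesssim(1+\eta)\E_i(y).
\]
Lemma~\ref{lem:coarse} applies with $\Lambda\lesssim1+\eta$.
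\end{proof}

\begin{rem}[Construction of the coarse space]
The space $Z_i$ consists of the minimizers of $\E_i$ over the cosets of $Y_i$, so a basis is computed by local constrained solves. It depends on the geometry and on the coefficients. In three dimensions, the size in (a) has the same order as the wirebasket problem of iterative substructuring \cite{PW}. We have not minimized the number of constraints, and for moderate $p$ the resulting space need not be much smaller than $V_h$. One may instead select only local eigenvectors with $\E(\Xi_iv)>\Lambda\E_i(v)$, as in \cite{GenEO}. By the min-max principle there are at most $\dim Z_i$ of these, so the theorem also bounds the size of that spectral coarse space.
\end{rem}

\subsection{The multilinear coarse space}

We now return to the form \eqref{eq:ip} and the preconditioner of \cite{Paz}. Assume that
\begin{equation}\label{eq:contain}
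 M_K\,[\Q_1]^d\subset\Vr\qquad\text{for all }K\in\T ,
\end{equation}
which says that $V(K)$ contains the mapped multilinear fields. If $T_K\in[\Q_g]^d$, then row $j$ of $M_K$ has degree at most $(d-1)g$ in $x_j$ and at most $(d-1)g-1$ in the other variables. Hence \eqref{eq:contain} holds whenever $p\ge(d-1)g+1$. It always implies $p\ge2$.

\begin{thm}\label{thm:multilinear}
Assume \eqref{eq:mesh} and \eqref{eq:contain}, and let $a$ be the form \eqref{eq:ip} with $\eta\ge\eta_0$. Let $V_0$ contain the continuous mapped multilinear fields that vanish on $\partial\Omega$. Then
\[
 \kappa(BA)\lesssim1\quad\text{if }d=2,\qquad\qquad\kappa(BA)\lesssim1+\eta\vartheta^2\quad\text{if }d=3 .
\]
The constants depend only on $C_*$.
\end{thm}

\begin{proof}
Let $v\in V_h$. Define the continuous multilinear field $v_0$ to be zero at boundary vertices, and to equal the mean of $v$ over one adjacent element at each interior vertex. By the trace and Poincar\'e inequalities, the means over two elements with common face $F$ differ by at most a multiple of
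\[
 h_F^{1-d/2}\Big(\sum_{K\supset F}\|\nabla v\|_{0,K}+h_F^{-1/2}\|[v]\|_{0,F}\Big).
\]
The same expression bounds the mean itself if $F$ is a boundary face. Each patch has boundedly many elements, and they are connected through faces. It follows that $r=v-v_0$ satisfies
\begin{equation}\label{eq:rem}
 [r]=[v],\qquad\E(v_0)+\sum_K\|r\|_{1,K}^2\lesssim\E(v).
\end{equation}
For $d=3$, take $v_i=\Theta_ir$ with $C=C_p$. Lemma~\ref{lem:theta}, \eqref{eq:rem} and \eqref{eq:kappa} give the result.

For $d=2$, take $C=C_\circ$ in \eqref{eq:tpm}. We modify $\widehat\Theta_s\hat r$ so that $t_\pm$ acts on the physical components of each edge trace.

\emph{Step 1: edge corrections.} Fix $K$ and an edge $e$ of $\Kh$, parametrized by its tangential coordinate. Let $u$ and $M$ be the restrictions of $r\circ T_K$ and $M_K$ to $e$, so that $\hat r|_e=Mu$. Set
\[
 c_e=M\,C_\circ u-C_\circ(Mu).
\]
Let $\lambda_e$ be the affine function equal to one on $e$ and zero on the opposite edge. By \eqref{eq:contain}, each row of $M$ is a polynomial whose degree is at least one less than the tangential degree allowed for the corresponding component in $\Vr$. Lemma~\ref{lem:corr}(b) therefore gives
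\[
 \lambda_ec_e\in\Vr,\qquad c_e(\pm1)=0,\qquad\|\lambda_ec_e\|_1\lesssim h_K\|u\|_0\lesssim\|\hat r\|_1 .
\]
For a vertex $s$ of $e$, let $s_e=\pm1$ be its tangential coordinate. Define
\[
 \hat w_s=\widehat\Theta_s\hat r+\tfrac12\sum_{e\ni s}s_e\lambda_ec_e .
\]
The corrections from the two ends of an edge cancel, so $\sum_s\hat w_s=\hat r$. Also $\|\hat w_s\|_1\lesssim\|\hat r\|_1$. The trace of $\hat w_s$ vanishes on the edges not containing $s$, and on $e\ni s$ it equals
\[
 t_{s_e}(Mu)+\tfrac12s_ec_e=M\,t_{s_e}u .
\]
Let $w_i$ be the piecewise field on $\Omega_i$ with these pullbacks. Its trace on a mesh edge $F\ni i$ is $t$ applied to the trace of $r$, where $t\in\{t_+,t_-\}$ is the same from both sides. Hence
\[
 [w_i]=t[r],\qquad\|[w_i]\|_{0,F}\lesssim\|[r]\|_{0,F}.
\]
By \eqref{eq:rem}, $\sum_i\E(w_i)\lesssim\E(v)$.

\emph{Step 2: normal continuity.} Let $F\ni i$ be an interior edge. If $V_h$ includes the condition $v\cdot n=0$, treat boundary edges in the same way. Let $\delta_{i,F}\in\Q_{p-1}(I)$ be the sum of the outward normal traces of the pullbacks of $w_i$ on $F$. Then
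\[
 \|\delta_{i,F}\|_0^2\lesssim h_F\|[w_i]\|_{0,F}^2\lesssim h_F\|[r]\|_{0,F}^2 .
\]
The traces of $w_i$ equal those of $r$ at vertex $i$, and vanish at the other endpoint $i'$. So $\delta_{i,F}$ vanishes at both endpoints. Since $w_i+w_{i'}=r$ on $F$, we also have $\delta_{i,F}+\delta_{i',F}=0$.

Choose one element $K\supset F$, the same for $i$ and $i'$, with coordinates in which $F$ corresponds to $x_2=1$. Subtract from $w_i$ the field $z\in V(K)$ with pullback $(0,\,\delta_{i,F}(x_1)k_p(x_2))$. Its trace vanishes on the other three edges of $K$. By \eqref{eq:scale}, \eqref{eq:inverse} and \eqref{eq:layer},
\[
 \|z\|_{1,K}^2\lesssim p^2h_F^{-1}\|[r]\|_{0,F}^2,\qquad\|z\|_{0,F}\lesssim\|[r]\|_{0,F}.
\]
Thus $\E(z)\lesssim\alpha_F\|[v]\|_{0,F}^2$. After all these subtractions we obtain fields $v_i\in V_i$ with $\sum_{i\ge1}v_i=r$ and $\sum_{i\ge1}\E(v_i)\lesssim\E(v)$. The result follows from \eqref{eq:kappa}.
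\end{proof}

\subsection{A lower bound in three dimensions}

Robustness in a penalty parameter requires the subspaces to decompose the kernel of the penalty \cite{Sch,LWXZ,Bha}. We construct meshes on which the patch spaces miss a large part of this kernel. The degree count used below resembles the mechanism of $C^1$ locking in isogeometric analysis \cite{CST}. Here it is applied on complex lines outside the element.

\begin{thm}\label{thm:lower}
Let $d=3$, $p\ge11$ and $g=\lceil(p+1)/3\rceil$. There are meshes with arbitrarily many elements whose maps lie in $[\Q_g]^3$, satisfy \eqref{eq:contain}, and are arbitrarily close in $C^2$ to those of a uniform Cartesian grid, with the following property. For the form \eqref{eq:ip} with $\eta\ge\eta_0$,
\[
 \kappa(BA)\ge c\,\eta\qquad\text{whenever}\qquad\dim V_0\le\frac{p}{18}\,\#\T .
\]
The same bound holds, regardless of $\dim V_0$, if $v\circ T_K$ is a polynomial for all $v\in V_0$ and all $K$. The constant $c>0$ depends on $p$ and on the size of the perturbation, but not on $\eta$, $V_0$ or $\#\T$.
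\end{thm}

\begin{proof}
\emph{Step 1: the mesh.} For $p\ge11$ we have $g\ge4$ and $2g+2\le p$. Choose integers $m_1,m_2,m_3\in[4,g]$ with sum $p+1$. On the block $[-1,2]\times[-1,1]\times[0,1]$, which consists of six unit cubes, define for $\varepsilon>0$
\[
 f_j(x)=\begin{cases}\varepsilon x^{m_j-2}(1-x)^2,&0\le x\le1,\\0,&\text{otherwise},\end{cases}
 \qquad\rho(z)=1+\varepsilon z^{g-2}(1-z)^2 .
\]
With $\psi(y)=y(1-|y|)^2$ and $\psi_+=\max\{\psi,0\}$, set
\[
 \Phi(x,y,z)=\Big(x+\psi_+(y)\rho(z)f_1(x),\ \ y+\big(\psi(y)+f_2(x)\big)\big(\rho(z)-1\big),\ \ z+f_3(x)\Big).
\]
Extend $\Phi-\mathrm{id}$ periodically to a box made of $N$ blocks. Then $\Phi$ is continuous, and it is $C^1$ except across the \emph{marked face} $[0,1]\times\{0\}\times[0,1]$ of each block. On each cube it lies in $[\Q_g]^3$ and tends to the identity in $C^2$ as $\varepsilon\to0$. For small $\varepsilon$ the images of the cubes form a mesh with $\#\T=6N$ that satisfies \eqref{eq:mesh} with an absolute $C_*$. Condition \eqref{eq:contain} holds because $p\ge2g+1$. We compute pullbacks with respect to $\Phi$, which changes them only by a constant factor.

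\emph{Step 2: continuity across a marked face.} Let $\pm$ denote limits from $\pm y>0$. On the marked face,
\[
 \Phi_x=(1,\,f_2'(\rho-1),\,f_3'),\qquad\Phi_z=(0,\,f_2\rho',\,1),\qquad\Phi_y^-=(0,\rho,0),\qquad\Phi_y^+=(\rho f_1,\rho,0).
\]
Comparing components shows that
\begin{equation}\label{eq:glue}
 \Phi_y^+=E\,\Phi_y^-+\rho f_1(\Phi_x-f_3'\Phi_z),\qquad E(x,z)=1+f_1\big(f_2f_3'\rho'-f_2'(\rho-1)\big).
\end{equation}
By Cramer's rule, $\hat v_1=\det[v,\Phi_y,\Phi_z]$ and $\hat v_2=\det[\Phi_x,v,\Phi_z]$. If $v\in V_h$ has no jump on the marked face, then \eqref{eq:glue} gives
\begin{equation}\label{eq:relation}
 \hat v_1^+=E\,\hat v_1^--\rho f_1\hat v_2 .
\end{equation}
This is an identity between polynomials in $(x,z)$, so it holds for complex $z$ as well.

All critical points of $\rho$ lie in $[0,1]$, where $\rho\ge1$. Hence $\rho$ has $g$ distinct complex roots $\zeta$, none in $[0,1]$, and $\rho'(\zeta)\ne0$ at each. The polynomial $E(\cdot,\zeta)$ therefore has degree exactly $m_1+m_2+m_3-1=p$. Since $\hat v_1^+$ has degree at most $p$ in $x$, \eqref{eq:relation} implies that
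\begin{equation}\label{eq:rigid}
 x\mapsto\hat v_1^-(x,0,\zeta)\quad\text{is constant for every root $\zeta$ of $\rho$.}
\end{equation}

\emph{Step 3: the patch spaces.} Let $\Psi:V_h\to\mathbb C^{gN}$ list the values $\hat v_1^-(0,0,\zeta)$ over all roots and all blocks. Let $j(v)=\sum_Fp^2h_F^{-1}\|[v]\|_{0,F}^2$.

Suppose that $v\in V_i$ with $i\ge1$ and $j(v)=0$. Consider the cube below a marked face. If it is not in $\Omega_i$, then $v$ vanishes on it. Otherwise one of its faces $x=0$ and $x=1$ borders an element outside $\Omega_i$, and the polynomial $\hat v_1^-$ vanishes identically for that value of $x$. By \eqref{eq:rigid}, $\Psi v=0$ in both cases.

Since $V_i$ has finite dimension, it follows that $|\Psi v|^2\le Cj(v)$ for all $v\in V_i$. Here and below $C$ depends only on $p$ and $\varepsilon$, because there are finitely many patch types up to translation. Each entry of $\Psi$ involves one element, and hence at most eight patches. Therefore
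\begin{equation}\label{eq:psi}
 \Big|\Psi\sum_{i\ge1}v_i\Big|^2\le C\sum_{i\ge1}j(v_i)\le\frac C\eta\sum_{i\ge1}\E(v_i)\qquad(v_i\in V_i).
\end{equation}

\emph{Step 4: continuous fields detected by $\Psi$.} Let $\chi$ be piecewise linear with values $0,1,1,0$ at $x=-1,0,1,2$. For $q\in\Q_{g-1}$ define a field supported in one block by
\[
 \hat v_1=\chi(x)(1-|y|)\,z(1-z)q(z)\cdot\begin{cases}E(x,z),&y>0,\\1,&y<0,\end{cases}\qquad\hat v_2=\hat v_3=0 .
\]
On each cube, $\hat v_1$ has degree at most $p$ in $x$, one in $y$, and $2g+1\le p-1$ in $z$. Since $E=1$ for $x\notin(0,1)$, both $\hat v$ and $\nabla\Phi$ are continuous away from the marked faces. On the marked face, \eqref{eq:glue} gives $\det\nabla\Phi^+=E\det\nabla\Phi^-$. Thus $v\circ\Phi=\hat v_1\Phi_x/\det\nabla\Phi$ is continuous there too, and $v\in V_h$ has no jumps.

The entries of $\Psi v$ in this block are $\zeta(1-\zeta)q(\zeta)$, and they determine $q$. Taking all blocks, we obtain a real space $U\subset V_h$ of dimension $gN$ on which
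\begin{equation}\label{eq:U}
 \E(v)=\|\nabla v\|_0^2\le C|\Psi v|^2 .
\end{equation}

\emph{Step 5: conclusion.} If $\dim V_0\le p\,\#\T/18=pN/3<gN$, there is a nonzero $v\in U$ such that $\Psi v$ is orthogonal to $\Psi V_0$ in the real inner product of $\mathbb C^{gN}$. If $V_0$ consists of mapped polynomials, then $\Psi V_0=\{0\}$, because $\Phi_y^-$ is divisible by $\rho$. In that case any nonzero $v\in U$ will do. For every decomposition $v=\sum_{i\ge0}v_i$, \eqref{eq:U} and \eqref{eq:psi} give
\[
 \E(v)\le C|\Psi v|^2\le C|\Psi(v-v_0)|^2\le\frac C\eta\sum_{i\ge1}\E(v_i).
\]
The theorem follows from \eqref{eq:kappa}.
\end{proof}

\subsection{Application to the Stokes system}

Include the condition $v\cdot n=0$ in $V_h$. Let $W_h$ be the space of discontinuous mapped $\Q_{p-1}$ pressures with zero mean, and let $Dv$ be the $L^2$ projection of $-\dv v$ onto $W_h$. The operator $D$ is onto, since a pressure orthogonal to $\dv V_h$ is constant on each element and has no jumps. Hence the inf-sup constant
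\[
 \beta=\inf_{q\in W_h}\ \sup_{v\in V_h}\frac{(Dv,q)}{a(v,v)^{1/2}\|q\|_0}
\]
is positive. It depends on the penalty, which makes the block preconditioner in \cite{Paz} depend on $\eta$. Theorem~\ref{thm:general} removes this dependence, because it permits an arbitrarily large augmentation in the sense of \cite{BO}.

\begin{cor}
Assume \eqref{eq:mesh} and \eqref{eq:stable}. Let $\tau\ge\beta^{-2}$, and let $B_\tau$ be the preconditioner of Theorem~\ref{thm:general}(a) for the form $a(u,v)+\tau(\dv u,\dv v)$. Then all eigenvalues $\lambda$ of
\[
 \begin{pmatrix}B_\tau&0\\0&\tau\,\mathrm{Id}\end{pmatrix}\begin{pmatrix}A&D^T\\D&0\end{pmatrix}
\]
satisfy $|\lambda|\approx1$, with constants depending only on $C_*$, $c_1$ and $c_2$.
\end{cor}

\begin{proof}
Since $\dv v$ has zero mean, $-Dv$ is also its projection onto all mapped $\Q_{p-1}$ functions. Testing with $q\circ T_K=h_K^{-d}\dv\hat v$ and using \eqref{eq:scale} gives $\|\dv v\|_0\approx\|Dv\|_0$.

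Equip $V_h$ and $W_h$ with the squared norms $a(v,v)+\tau\|\dv v\|_0^2$ and $\tau^{-1}\|q\|_0^2$. Both bilinear forms have norm at most one, and $a$ has coercivity constant one on $\ker D$. Each $q\in W_h$ equals $Dv$ for some $v$ with $a(v,v)\le\beta^{-2}\|q\|_0^2$. The squared norm of this $v$ is $\lesssim\tau\|q\|_0^2$, so the inf-sup constant in the new norms is $\gtrsim1$. By Brezzi's theorem the saddle-point operator and its inverse are uniformly bounded in these norms. By Theorem~\ref{thm:general}, the block-diagonal operator is spectrally equivalent to their Riesz map. The eigenvalue bounds follow; see \cite{MW}.
\end{proof}

\section{Polynomial estimates}\label{sec:tech}

We now prove Lemmas~\ref{lem:reduce}--\ref{lem:corr}. The Legendre polynomials $P_n$ satisfy $\|P_n\|_0^2=2/(2n+1)$ and
\begin{equation}\label{eq:legendre}
 (2n+1)\int_{-1}^xP_n=P_{n+1}(x)-P_{n-1}(x)\qquad(n\ge1).
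\end{equation}
The right-hand side vanishes at $\pm1$.

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Let $u_n$ be the Legendre coefficients of $u$, and set
\begin{align*}
 \pi^0u&=u-u_p(P_p-P_{p-2}),\\
 \pi^1u&=u-u_{p+1}\Big(P_{p+1}-P_{p-1}-\frac{2p+1}{2p-3}(P_{p-1}-P_{p-3})\Big).
\end{align*}
The first operator is the Gauss--Lobatto interpolation analyzed in \cite{Paz}. Each correction vanishes at $\pm1$, has the parity of the leading Legendre term, and has $L^2$ norm bounded by a multiple of the norm of that term. By \eqref{eq:legendre}, the $p$th Legendre coefficient of $u'$ is $(2p+1)u_{p+1}$ for $u\in\Q_{p+1}$, and $(\pi^1u)'=\pi^0u'$. This gives the $H^1$ stability of $\pi^1$. Likewise, for $u\in\Q_p$, $(\pi^0u)'$ is the $L^2$ projection of $u'$ onto $\Q_{p-2}$.
\end{proof}

Lemma~\ref{lem:div} is a counterpart on cubes of the local inf-sup estimate of Lederer and Sch\"oberl \cite{LS} for triangles. Its last assertion concerns the bubbles of the conforming element of Zhang \cite{Zhang}. The proof needs a projection that is stable in three norms at once. We express these norms as weighted difference norms of Legendre coefficients, a viewpoint familiar from $p$-version preconditioning \cite{BSS}, and then use a discrete Hestenes reflection.

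\begin{lem}\label{lem:proj}
Let $p\ge4$. There is a projection $S^1$ of $L^2(I)$ onto $\Q_p\cap H^2_0(I)$ that is bounded on $L^2$, $H^1_0$ and $H^2_0$, uniformly in $p$.
\end{lem}

\begin{proof}
By density it suffices to define and bound $S^1$ on polynomials $u\in H^2_0$. Write $u''=\sum_n(2n+1)\mathsf a_nP_n$. This identifies such polynomials with the finitely supported sequences that vanish for $n\le1$. Put $(\delta\mathsf a)_n=\mathsf a_{n-1}-\mathsf a_{n+1}$ and $\mathsf b_n=(\delta\mathsf a)_n/(2n+1)$. By \eqref{eq:legendre},
\[
 u'=\sum_n(\delta\mathsf a)_nP_n,\qquad u=\sum_n(\delta\mathsf b)_nP_n .
\]
We claim that
\begin{equation}\label{eq:seq}
 \|u^{(2-k)}\|_0^2\approx\sum_{l=0}^k\ \sum_{n\ge0}(n+1)^{1-4k+2l}(\delta^l\mathsf a)_n^2,\qquad k=0,1,2 .
\end{equation}
If $\mathsf e_n=0$ for $n\le0$, then $|\mathsf e_n|\le\sum_{0\le m<n}|(\delta\mathsf e)_m|$. Hardy's inequality therefore gives
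\begin{equation}\label{eq:hardy}
 \sum_{n\ge0}(n+1)^{-r-2}\mathsf e_n^2\le4\sum_{n\ge0}(n+1)^{-r}(\delta\mathsf e)_n^2\qquad(r\ge0).
\end{equation}
The case $k=0$ of \eqref{eq:seq} is orthogonality. The case $k=1$ follows from \eqref{eq:hardy} with $\mathsf e=\mathsf a$ and $r=1$. For $k=2$, we bound the term $l=1$ by $\|u\|_0^2$ using $\mathsf e=\mathsf b$ and $r=1$, and then the term $l=0$ using $\mathsf e=\mathsf a$ and $r=5$. The bound for $l=2$ and the reverse inequality both follow from
\[
 (\delta^2\mathsf a)_n=(2n+1)(\delta\mathsf b)_n-2(\mathsf b_{n-1}+\mathsf b_{n+1}).
\]

The even and odd entries of $\mathsf a$ decouple in \eqref{eq:seq}. For $m\in\{p-1,p\}$ put $\mathsf c_j=\mathsf a_{m+2j}$, and define
\[
 \tilde{\mathsf c}_j=\mathsf c_j\quad(j\ge0),\qquad\tilde{\mathsf c}_j=3\mathsf c_{-j}-2\mathsf c_{-2j}\quad(j\le0).
\]
Fix a smooth function $\phi$ with $\phi(t)=1$ for $t\ge0$ and $\phi(t)=0$ for $t\le-1/4$. Define $S^1u$ by replacing $\mathsf c_j$ with $\mathsf c_j-\phi(j/p)\tilde{\mathsf c}_j$. The new coefficients vanish for $n\ge p-1$. They are unchanged for $n\le p/2-1$, and in particular for $n\le1$. Nothing changes if $u\in\Q_p$. Thus $S^1$ is a projection onto $\Q_p\cap H^2_0$.

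It remains to bound $\phi(j/p)\tilde{\mathsf c}_j$ in the norms \eqref{eq:seq}. Differences that involve only indices $j\ge0$ coincide with those of $\mathsf c$. The other nonzero differences have indices $-p/4-2\le j\le2$ and depend only on $\mathsf c_j$ with $0\le j\le p/2+4$. In these ranges all weights have $n+1\approx p$.

On the first range, the $\ell^2$ norm of the differences of $\tilde{\mathsf c}$ of order $l\le2$ is bounded by a multiple of that of $\mathsf c$ on the second range. For indices $j\le0$ this holds because a difference with step two is a sum of differences with step one. The only remaining case is
\[
 \tilde{\mathsf c}_{-1}-2\tilde{\mathsf c}_0+\tilde{\mathsf c}_1=-2(\mathsf c_0-2\mathsf c_1+\mathsf c_2).
\]
Finally, each difference that falls on $\phi(j/p)$ gains a factor $p^{-1}$, which matches the weights in \eqref{eq:seq}. The discrete product rule completes the proof.
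\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:div}]
Replace $f$ by $f-\bar f$. We first remove its boundary values. Let $n=\lfloor(p-1)/2\rfloor$ and $L(x)=(x-1)k_n(x)^2\in\Q_p$. By \eqref{eq:layer},
\[
 L(\pm1)=0,\qquad L'(1)=1,\qquad L'(-1)=0,\qquad\|L\|_0\lesssim p^{-3}.
\]
For the face $x_j=1$, let $w\in\Vr$ have $j$th component $L(x_j)\,f|_{x_j=1}$ and all other components zero. It has zero normal trace. By \eqref{eq:inverse}, $\|w\|_0\lesssim p^{-2}\|f\|_0$, and hence
\[
 \|w\|_1+p\|w\|_{0,\partial\Kh}\lesssim\|f\|_0 .
\]
The polynomial $f-\dv w\in\Q_{p-1}$ has zero mean. It vanishes on the face $x_j=1$ and on every face on which $f$ vanishes. If $f=0$ on $\Sigma$, then $w=0$ on $\partial\Kh$ and $f-\dv w=0$ on $\Sigma$. Applying this step or its reflection to the $2d$ faces in turn reduces the lemma to the case $f\in\Q_{p-1}\cap H^1_0(\Kh)$ with zero mean. For such $f$ we construct a right inverse with values in $\Vr\cap H^1_0(\Kh)^d$.

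Let $\varphi=\frac34(1-x^2)$, which has integral one. For $u\in L^2(I)$ define
\[
 U(x)=\int_{-1}^x\Big(u-\varphi\int_Iu\Big),\qquad S^0u=\varphi\int_Iu+(S^1U)' .
\]
The map $u\mapsto U$ is bounded from $L^2$ to $H^1_0$ and from $H^1_0$ to $H^2_0$. By Lemma~\ref{lem:proj}, $S^0$ is a projection onto $\Q_{p-1}\cap H^1_0(I)$ that is uniformly bounded on $L^2$ and $H^1_0$. It satisfies $S^0u'=(S^1u)'$ for $u\in H^1_0(I)$.

The divergence has a bounded linear right inverse from the mean-zero functions in $L^2(\Kh)$ to $H^1_0(\Kh)^d$ \cite{GR}. Let $u$ be the image of $f$ under it. Define $w_j$ by applying $S^1$ in $x_j$ and $S^0$ in the other variables to $u_j$. Then
\[
 w\in\Vr\cap H^1_0(\Kh)^d,\qquad\|w\|_1\lesssim\|u\|_1\lesssim\|f\|_0,\qquad\dv w=(S^0)^{\otimes d}f=f .
\]
All steps are linear in $f$. The sum of the fields constructed is $\R f$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:corr}]
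(a) Fix $\phi\in C_c^\infty(0,\infty)$ with $\phi=1$ on $[1,2]$. Given $u$, expand the odd periodic function
\[
 G(\theta)=u(\cos\theta)\sin\theta=\sum_{n\ge1}u_n\sin n\theta,
\]
and define
\[
 H(\theta)=\sum_{n\ge1}\phi(n/p)\,u_n\sin(n-1)\theta,\qquad(C_pu)(\cos\theta)=2\sin\theta\,H(\theta).
\]
In terms of the Chebyshev polynomials of the second kind, this says $C_pU_{n-1}=2\phi(n/p)(1-x^2)U_{n-2}$, with $U_{-1}=0$. Property (iii) follows. So does (ii), because the leading terms of $xU_{n-1}$ and $2(1-x^2)U_{n-2}$ cancel, and $\phi(n/p)=1$ for $n\in\{p,p+1\}$.

With norms of $G$ and $H$ taken in $L^2(0,\pi)$, Parseval's identity gives
\[
 \|C_pu\|_0\le2\|H\|\lesssim\|G\|\le\|u\|_0 .
\]
Moreover $(C_pu)'(\cos\theta)=-2(H'+H\cot\theta)$, and $H$ vanishes at $0$ and $\pi$. By the inequalities of Hardy and Parseval,
\[
 \|(C_pu)'\|_0\lesssim\|H'\|\lesssim\|G'\|\lesssim\|u\|_\infty+\|u'\|_0\lesssim\|u\|_1 .
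\]
This proves (i).

For the commutator, write
\[
 H=\cos\theta\sum_n\phi(n/p)u_n\sin n\theta-\sin\theta\sum_n\phi(n/p)u_n\cos n\theta .
\]
The two sums are obtained from $G$ by the Fourier multipliers $\phi(|n|/p)$ and $\mathrm i\operatorname{sgn}(n)\phi(|n|/p)$. Each is therefore the convolution of $G$ over $\mathbb R$ with $p\,k(p\theta)$, for a fixed Schwartz function $k$. The commutator of such a convolution with multiplication by $m(\cos\theta)$ has norm at most
\[
 \|m'\|_\infty\int_{\mathbb R}|\theta|\,p\,|k(p\theta)|\,d\theta\lesssim p^{-1}\|m'\|_\infty
\]
on periodic $L^2$ functions. This proves (a).

(b) Fix an even $\nu\in C_c^\infty(-1,1)$ with integral one. Let $\mathcal Hf(x)=\mathrm{p.v.}\int f(\xi)(x-\xi)^{-1}d\xi$, and define
\[
 C_\circ u(x)=(1-x^2)\int_I\frac{u(x)-u(\xi)}{x-\xi}\,\nu(\xi)\,d\xi=(1-x^2)\big(u\,\mathcal H\nu-\mathcal H(\nu u)\big)(x).
\]
The Hilbert transform is bounded on $L^2(\mathbb R)$ and $H^1(\mathbb R)$, and $\mathcal H\nu$ is smooth. This gives (i). For $u=x^n$ with $n\ge1$, the integral is a monic polynomial of degree $n-1$, and for constant $u$ it is zero. This gives (ii). Property (iii) holds because $\nu$ is even.

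The product rule for divided differences yields
\[
 mC_\circ u-C_\circ(mu)=-(1-x^2)\int_I\frac{m(x)-m(\xi)}{x-\xi}\,u(\xi)\nu(\xi)\,d\xi .
\]
This is a polynomial of degree at most $\deg m+1$. The integral is bounded pointwise by a multiple of $\|m'\|_\infty\|u\|_0$, and its derivative is
\[
 m'(x)\,\mathcal H(\nu u)(x)-\mathrm{p.v.}\int\frac{m(x)-m(\xi)}{(x-\xi)^2}\,(\nu u)(\xi)\,d\xi .
\]
Calder\'on's commutator theorem \cite{Cal} states that for Lipschitz $m$ on $\mathbb R$, the principal value operator with kernel $(m(x)-m(\xi))/(x-\xi)^2$ is bounded on $L^2(\mathbb R)$, with norm at most an absolute constant times $\|m'\|_\infty$. Applying it with $m$ extended by constants outside $I$ gives the $H^1$ bound.
\end{proof}

\section{Conclusions}\label{sec:concl}

For stable interior penalty discretizations in $H(\dv)$ on shape-regular curved meshes, vertex patches and a coarse space with $O(p^{d-2})$ functions per element give a condition number that is uniform in the discretization and in the elementwise coefficients. In three dimensions this order is necessary in the worst case. For the vector Laplacian under condition \eqref{eq:contain}, the multilinear coarse space is uniform in two dimensions and loses at most a factor $\eta$ in three.

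Two questions are not settled here. The geometric degree in Theorem~\ref{thm:lower} grows with $p$, so that theorem does not decide what is needed on hexahedra of fixed geometric degree as $p\to\infty$. We have also not addressed the cost of the subspace solves. In particular, the coarse problem of Theorem~\ref{thm:general} inherits the large parameters of the original system.

\end{document}
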